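\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\1{\mathbf{1}}

\begin{document}

\title{When Do Competing Ad Traders Spend Their Budgets Evenly?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Real-Time Bidding (RTB) algorithms are usually designed as if the competing bids were exogenous, and the main prescription of this approach is to spend the budget evenly. We ask whether this prescription survives when the competitors are strategic. A fixed number of traders, with public budgets and independent private values (with bounded densities and finite variances), maximize the value they obtain from $n$ auctions whose bids are disclosed. For first-price auctions, the answer depends on an explicit condition that we call balance. It holds for identical traders and, whatever the budgets, for Fr\'echet values with a common shape. In a balanced market, in every $\varepsilon_n$-Nash equilibrium with $\varepsilon_n\le n^{o(1)}$, each budget is asymptotically spent evenly and the bids converge to closed-form functions of the values. In particular, $N$ identical traders bid, up to scale, as in a one-shot auction with $N+1$ participants. In every other market there are $O(\log n)$-equilibria in which almost nothing is spent. For Vickrey auctions, such equilibria exist as soon as each trader holds less than half of the total budget.
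\end{abstract}

\section{Introduction}

A large part of digital advertising inventory is sold one impression at a time. Whenever a slot becomes available, an ad exchange runs an auction, and trading desks answer with bids based on their own data about the user. These auctions were originally of the Vickrey type; the main exchanges have since moved to the first-price rule. A desk typically receives a budget and a deadline, and is judged on the value, for instance the number of conversions, that it obtains with this budget.

Fernandez-Tapia, Gu\'eant and Lasry \cite{fgl} treated this as a stochastic optimal control problem in which the highest competing bids are independent and identically distributed. They found that, in the fluid limit and under both payment rules, the budget should be spent evenly. They also pointed out that their model ignores strategic interactions, and asked for the Nash equilibria of the repeated auction game between traders with different goals, especially on narrow audiences. When competitors are few, a trader benefits from every euro that the others spend, and may wait for them to run out of cash. Traders may also find it profitable to keep prices low together. It is then not clear that spending should follow any particular schedule.

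Most of the literature avoids this difficulty by assuming that the market is large, or that traders commit to stationary strategies. This leads to fluid mean-field equilibria \cite{bbw}, to pacing equilibria \cite{bkk,con}, and to adaptive algorithms that form approximate equilibria in large markets \cite{bg}. For small markets, Fikioris \emph{et al.} \cite{fkk,fst} study how given algorithms behave against each other or against an optimizer, and Huang \emph{et al.} \cite{hdm} solve a complete-information game with two bidders and identical items. The closest works come from the allocation of resources with artificial currencies, where the game is the one studied here. Gorokh \emph{et al.} \cite{gbi} and Lin \emph{et al.} \cite{lin} obtained payoffs that a bidder can secure against arbitrary opponents. Cs\'oka identified the payoff levels denoted below by $\bar u_i$ \cite{cs1}, and carried these guarantees over to the repeated first-price auction, with a bound of $1.283$ on its price of anarchy \cite{cs2}.

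Such guarantees tell us what traders obtain in equilibrium. They do not tell us what they bid or when they spend, since the same allocation can be reached with very different payments. In this article we address these two questions, for any number of traders with independent private values. We use no refinement: equilibria need not be symmetric, Markov or subgame perfect. To our knowledge, bids and spending had not been determined in all the equilibria of a long budgeted auction game with private information.

Our approach borrows from auction theory. A share of the total budget acts like a toehold in a takeover contest or a stake in a partnership, and the bid functions we find are those of the corresponding one-shot auctions \cite{bhk,cgk}. We also use Myerson's revenue equivalence argument \cite{mye}, and the distinction between visible and invisible deviations from the theory of collusion \cite{ab}. The main difficulty is that continuation payoffs are only known up to an error which is much larger than the stake of one auction, so that this error could in principle provide all the incentives. The core of the proof shows that the error hardly moves from one auction to the next.

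In Section 2, we introduce the game, in which budgets and past bids are public and values have bounded densities and finite variances. We prove that, in a \emph{balanced} first-price market, all equilibria lead asymptotically to the same explicit bids and to even spending (Theorem \ref{main}). This holds even if deviations are allowed to gain $n^{o(1)}$ over $n$ auctions, and equilibria in this sense exist. The limiting bids generally differ from those of the price-taking theory.

In Section 3, we prove the converse: in a first-price market that is not balanced, there are $O(\log n)$-equilibria in which almost nothing is spent. The same is true of Vickrey auctions, balanced or not, when each trader holds less than half of the cash (Theorem \ref{collusion}). We then extend Theorem \ref{main} to several sources of inventory and discuss the assumptions. Three lemmas are proved in the appendix.

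\section{A model with strategic traders}

\subsection{The modeling framework}

We work in discrete time, as in the appendix of \cite{fgl}. The number $N\ge2$ of traders, the laws of their values and their initial budget shares are fixed, and the number $n$ of auctions tends to infinity. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

\emph{Auctions:}

Before the $k^{\text{th}}$ auction, trader $i$ privately learns his value $v^i_k$ for the impression. All the values are independent. The distribution function $F_i$ of $v^i_k$ is that of a law on $(0,\infty)$ with a bounded density and a finite variance. We write $v^i_k=\alpha_i(\theta^i_k)$, where $\theta^i_k$ is uniform on $(0,1)$ and $\alpha_i$ is the quantile function, which is strictly increasing.

The traders submit bids $b^i_k$ simultaneously. The highest bid wins, and ties are broken uniformly at random. We set $W^i_k=1$ if trader $i$ wins and $W^i_k=0$ otherwise. Throughout Section 2, the price $p_k$ is the highest bid.

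\emph{Remaining cash processes:}

Trader $i$ starts with $S^i_0=\bar x_i\bar S$, where $\bar x_i>0$ and $\sum_i\bar x_i=1$. He must bid in $[0,S^i_{k-1}]$, and $S^i_k=S^i_{k-1}-p_kW^i_k$. We denote by $S_k$ the total remaining cash. As long as it is positive, the shares $x^i_k=S^i_k/S_k$ satisfy
\begin{equation}\label{share}
x^i_k=x^i_{k-1}+\frac{p_k}{S_{k-1}-p_k}\left(x^i_{k-1}-W^i_k\right).
\end{equation}

\emph{The game:}

Initial budgets are public. After each auction, the bids and the winner are disclosed. A strategy gives the law of the bid as a function of the disclosed history and of the current value.\footnote{A strategy that also uses the trader's own past values and randomizations can be averaged over them, conditionally on the disclosed history. This gives a strategy of the above form with the same payoffs against any opponents. We therefore use such strategies freely as deviations.} Trader $i$ maximizes $\E\sum_{k=1}^n v^i_kW^i_k$; as in \cite{fgl}, unspent cash has no value. A strategy profile is an \emph{$\varepsilon$-equilibrium} if no trader can increase this total by more than $\varepsilon$ by changing his strategy. Note that the total is of order $n$.

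\emph{Balanced markets:}

Let us define the scores
$$z^i_k=(\theta^i_k)^{1/\bar x_i},\qquad Z_k=\max_i z^i_k,\qquad I_k=\arg\max_i z^i_k.$$
Since $\P(z^i_k\le z)=z^{\bar x_i}$, the variable $Z_k$ is uniform and independent of $I_k$, with $\P(I_k=i)=\bar x_i$. Moreover,
$$\P(I_k=i\,|\,\theta^i_k=\theta)=q_i(\theta):=\theta^{1/\bar x_i-1}.$$

We say that the market is \emph{balanced} if there are $\mu_1,\ldots,\mu_N>0$ and a distribution function $F$ such that
\begin{equation}\label{bal}
\P(\mu_iv^i_k\le v)=F(v)^{\bar x_i}\qquad\text{for all } i \text{ and } v.
\end{equation}
Equivalently, $\mu_iv^i_k=w(z^i_k)$, where $w$ is the quantile function of $F$. Examples are given in Section \ref{examples}. In a balanced market, we set
$$B(z)=\frac1z\int_0^zw(y)\,dy,\qquad \bar p=\int_0^1B(z)\,dz=-\int_0^1w(z)\log z\,dz.$$
The function $B$ is bounded, continuous and strictly increasing.

\subsection{What a trader can secure}

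For $x\in(0,1]$, let
$$u_i(x)=\int_0^1\alpha_i(t)\,t^{1/x-1}dt,\qquad \bar u_i=u_i(\bar x_i)=\E\left[v^i_k\1_{\{I_k=i\}}\right],$$
and let $u_i(0)=0$. The function $u_i$ is smooth on $(0,1]$, with $u_i'(x)=-\int_0^1\alpha_i(z^x)\log z\,dz>0$. To avoid its possible singularity at $0$, we use
$$\varphi_i(x)=u_i(x)-\frac{4\bar u_i}{\bar x_i^2}\left((\bar x_i-x)^+\right)^2.$$
This function is bounded and is nonpositive on $[0,\bar x_i/2]$. Its derivative is bounded below by a positive constant on $(0,1]$, and is Lipschitz on $[\bar x_i/4,1]$.

The following proposition does not require balance. Its leading term is Cs\'oka's guarantee \cite{cs1,cs2}. We give a proof because we need a logarithmic error, uniformly in the state.

\begin{Proposition}\label{secure}
Suppose that $m$ auctions remain, that the total cash is positive, and that the share of trader $i$ is $x$. Then he has a strategy that gives him at least $m\varphi_i(x)-C\log(m+2)$ in expectation, whatever the others do.
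\end{Proposition}

\begin{proof}
Let $\beta(\theta)=\theta^{-1/x}\int_0^\theta\alpha_i(t)\,d(t^{1/x})$. This function is strictly increasing, $\beta+x\theta\beta'=\alpha_i$, and $x\beta(1)=u_i(x)$. We claim that, for every $a\in[0,\beta(1)]$,
\begin{equation}\label{oneshot}
\E\left[\left(\alpha_i(\theta)-(1-x)\beta(\theta)\right)\1_{\{\beta(\theta)>a\}}+xa\1_{\{\beta(\theta)<a\}}\right]=u_i(x).
\end{equation}
For $a=\beta(s)$, the left-hand side is $\int_s^1(\alpha_i-(1-x)\beta)+xs\beta(s)$. Its derivative in $s$ vanishes, and its value at $s=1$ is $u_i(x)$. For $a<\beta(0+)$, the value is the same as for $s=0$. This proves (\ref{oneshot}).

We now argue by induction. The bound is trivial if $x\le\bar x_i/2$ or if $m$ is below a constant. Otherwise, with $m+1$ auctions left and total cash $S$, let us measure every bid $b$ by $m\varphi_i'(x)\,b/(S-b)$. Trader $i$ bids $\beta(\theta)$ in this unit. For $m$ large, he can afford it and his share remains above $\bar x_i/4$. Let $a$ be the minimum of $\beta(1)$ and of the highest competing bid; it is independent of $\theta$. By (\ref{share}) and a Taylor expansion, his new share $x'$ satisfies
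$$m\varphi_i(x')\ge m\varphi_i(x)-(1-x)\beta(\theta)\1_{\{\beta(\theta)>a\}}+xa\1_{\{\beta(\theta)<a\}}-\frac Cm.$$
By (\ref{oneshot}) and $u_i\ge\varphi_i$, the value won plus $m\varphi_i(x')$ has expectation at least $(m+1)\varphi_i(x)-C/m$. Summing the errors gives the result.
\end{proof}

\subsection{Bids and spending in a balanced market}

Our main result is the following.

\begin{Theorem}\label{main}
Assume that the market is balanced and that the auctions are first-price auctions. Then $O(\log n)$-equilibria exist. Moreover, along every sequence of $\varepsilon_n$-equilibria with $\varepsilon_n\le n^{o(1)}$, we have for every trader $i$:
\begin{itemize}
\item Even spending:
$$\E\max_{k\le n}\left|\frac{S^i_k}{S^i_0}-\left(1-\frac kn\right)\right|\to0.$$
\item Convergence of the prices:
$$\frac1n\sum_{k=1}^n\E\left|\frac{np_k}{\bar S}-\frac{B(Z_k)}{\bar p}\right|\to0.$$
\item Convergence of the bids:
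$$\frac1n\sum_{k=1}^n\E\min\left(1,\left|\frac{nb^i_k}{\bar S}-\frac{B(z^i_k)}{\bar p}\right|\right)\to0.$$
\end{itemize}
\end{Theorem}

\begin{proof}
Rescaling the values only changes $\varepsilon_n$ by a constant factor, so we assume that all the $\mu_i$ are equal to $1$. Then $w(Z_k)$ is the highest value in auction $k$, and
\begin{equation}\label{tight}
\sum_i\bar u_i=\E\,w(Z_k),\qquad \varphi_i'(\bar x_i)=\bar p\quad\text{for all } i.
\end{equation}
If all the traders use the strategies of Proposition \ref{secure}, trader $i$ obtains at least $n\bar u_i-C\log n$. If he deviates, the others keep their guarantees, so by (\ref{tight}) he obtains at most $n\bar u_i+C\log n$. This proves existence.

Let us now consider any $\varepsilon_n$-equilibrium, with $n$ large, and set
$$e=\varepsilon_n+\log n,\qquad M=e^2=n^{o(1)}.$$
Let $\mathcal F_k$ be generated by the values, bids and winners of the first $k$ auctions, and let $\E_k$ denote the conditional expectation given $\mathcal F_k$. We define
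$$V^i_k=\E_k\sum_{l>k}v^i_lW^i_l,\qquad Y^i_k=V^i_k-(n-k)\varphi_i(x^i_k).$$
Both are functions of the disclosed history. The process $Y^i$ is the part of the continuation payoff that is not explained by the budget share.

\emph{Step 1: continuation payoffs follow the budget shares.}

We show that, for every stopping time $\tau\le n$ with $S_\tau>0$,
\begin{equation}\label{star}
\E\Big[\sum_i|Y^i_\tau|+(n-\tau)|x_\tau-\bar x|^2\Big]\le Ce.
\end{equation}
Consider the problem of stopping $(Y^i_k)^-\1_{\{S_k>0\}}$ so as to maximize its expectation. Backward induction gives an optimal time that depends only on the disclosed history. If the stopped quantity is positive, trader $i$ can switch at that time to the strategy of Proposition \ref{secure}. Since this deviation gains at most $\varepsilon_n$,
\begin{equation}\label{neg}
\E(Y^i_\tau)^-\le Ce.
\end{equation}

Let $r_k=\E_{k-1}[w(Z_k)-\sum_iv^i_kW^i_k]\ge0$ be the expected loss of value in auction $k$, and let
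$$R_k=\E_k\sum_{l>k}r_l=\sum_i\left((n-k)\bar u_i-V^i_k\right).$$
By (\ref{neg}) at time $0$,
\begin{equation}\label{loss}
\E R_\tau\le R_0=\E\sum_{k=1}^nr_k\le Ce.
\end{equation}

Let $D_k$ be the event that the winner of auction $k$ is not $I_k$, and let $t>0$. On $D_k$, either the loss of value exceeds $t(1+w(Z_k))$, or the two highest values are within this amount of each other. As the densities are bounded and the variances are finite, $\E_{k-1}[(1+w(Z_k))\1_{D_k}]\le r_k/t+Ct$. Optimizing in $t$, we get
\begin{equation}\label{mis}
\E_{k-1}\left[(1+w(Z_k))\1_{D_k}\right]\le C\sqrt{r_k},\qquad\text{hence}\qquad
\left|\E_{k-1}[v^i_kW^i_k]-\bar u_i\right|\le C\sqrt{r_k}.
\end{equation}
With $m=n-k$, the Cauchy--Schwarz inequality gives $V^i_k\le m\bar u_i+C\sqrt{mR_k}$. Therefore
$$cm\,(x^i_k-\bar x_i)^+\le C\sqrt{mR_k}+(Y^i_k)^-.$$
The shares sum to $1$ and $(Y^i_k)^-\le Cm$, so that
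$$m|x_k-\bar x|^2\le C\Big(R_k+\sum_i(Y^i_k)^-\Big).$$
Finally, because $R_k\ge0$ and the slopes in (\ref{tight}) are equal,
$$\sum_iY^i_k\le m\sum_i\left(\bar u_i-\varphi_i(x^i_k)\right)\le Cm|x_k-\bar x|^2.$$
Together with (\ref{neg}) and (\ref{loss}), these two inequalities give (\ref{star}).

\emph{Step 2: prices are not too large.}

Fix $\eta\in(0,1)$, on which the constants may now depend, and let $n_\eta=\lfloor(1-\eta)n\rfloor$. Let $\tau_0$ be the first $k\ge0$ such that
$$k=n_\eta,\qquad\text{or}\qquad\max_i|Y^i_k|>M,\qquad\text{or}\qquad n|x_k-\bar x|^2>M.$$
All the budgets are positive before $\tau_0$, so $S_{\tau_0}>0$. By (\ref{star}), $\P(\tau_0<n_\eta)\le Ce/M\to0$.

In an auction $k\le\tau_0$, we call $(n-k)\bar p\,b/(S_{k-1}-b)$ the \emph{size} of a bid $b$, and we denote by $P_k$ the size of the winning bid. Let
$$T^i_k=(n-k)\left(\varphi_i(x^i_k)-\varphi_i(x^i_{k-1})\right),$$
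so that
\begin{equation}\label{decomp}
V^i_k=(n-k)\varphi_i(x^i_{k-1})+T^i_k+Y^i_k.
\end{equation}
Since $x_{k-1}$ is close to $\bar x$, (\ref{share}) shows that $|T^i_k|\le CP_k$. It also gives a constant $c_0>0$ such that $T^i_k\le-c_0P_k$ when $i$ wins.

We call a bid of trader $i$ \emph{excessive} if its size is at least $(M+v^i_k)/c_0$ and if, given $\mathcal F_{k-1}$, it wins with probability at least $1/(2N)$. Let $A_i$ be the event that he submits such a bid in an auction $k\le\tau_0$. Let $\tau_i$ be the first such auction, with $\tau_i=\tau_0$ if there is none.

Trader $i$ can replace his first excessive bid by $0$ and then use the strategy of Proposition~\ref{secure}. If the excessive bid would have lost, $T^i_k$ is unchanged. If it would have won, $v^i_kW^i_k+T^i_k$ passes from at most $-M$ to at least $0$. By (\ref{decomp}),
$$\varepsilon_n\ge\left(\frac M{2N}-C\log n\right)\P(A_i)-\E|Y^i_{\tau_i}|.$$
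By (\ref{star}), $\P(A_i)\le Ce/M$.

We call the price \emph{abnormal} if $c_0P_k>2M+w(Z_k)$. Let $h_k$ be the probability, given $\mathcal F_{k-1}$, that some bid is excessive. We claim that the conditional probability of an abnormal price is at most $4h_k$. We may assume that $h_k\le1/4$. Let $a^*$ be a conditional median of $P_k$. Any bid of size at least $a^*$ wins with probability at least $1/(2N)$. Thus, if no bid is excessive, either $P_k<a^*$ or $c_0P_k\le M+w(Z_k)$. With probability at least $1/4$, no bid is excessive and $P_k\ge a^*$. Hence $c_0a^*\le M+w(4/5)\le2M$. An abnormal price therefore requires an excessive bid, which proves the claim.

From now on, $\tau$ is the minimum of $\tau_0$ and of the first auction with an excessive bid or an abnormal price. Since $\E\sum_{k\le\tau}h_k\le\sum_i\P(A_i)$, we have
\begin{equation}\label{tau}
\P(\tau=n_\eta)\to1.
\end{equation}

\emph{Step 3: the price is almost a function of the highest score.}

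We say that nonnegative variables $\xi_k$ are \emph{negligible} if $\E\sum_{k\le\tau}\xi_k=O(n^{1-c})$ for some $c>0$. This property is preserved by finite sums, by multiplication by $M$, by square roots, and by taking $\E_{k-1}$.

Let $\kappa\in(0,1]$ be the exponent of Lemma \ref{order}, and let $L=n^{\kappa/4}$. The variables $P_k\1_{\{P_k>L\}}$ are negligible. Indeed, the prices that are not abnormal contribute at most $CM^2/L$ each, in expectation. An abnormal price can only occur at $k=\tau$. It is then at most $Cn|x_\tau-x_{\tau-1}|$, and contributes at most $C\sqrt{nM}$ by (\ref{star}).

Let $G_k$ be the quantile function of $\min(P_k,L)$ given $\mathcal F_{k-1}$. By Lemma \ref{order} and (\ref{mis}),
$$\E_{k-1}\left[\,|\min(P_k,L)-G_k(Z_k)|+L\1_{D_k}\right]\le CLr_k^{\kappa/2}.$$
By (\ref{loss}), the expected sum of the right-hand side is at most $CLn(e/n)^{\kappa/2}$, so it is negligible. Furthermore, when $P_k\le L$, (\ref{share}) and (\ref{tight}) give
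$$|T^i_k-P_k(\bar x_i-W^i_k)|\le CL\sqrt{M/n}.$$
We conclude that
\begin{equation}\label{lin}
|P_k-G_k(Z_k)|\quad\text{and}\quad\left|T^i_k-G_k(Z_k)\left(\bar x_i-\1_{\{I_k=i\}}\right)\right|\quad\text{are negligible.}
\end{equation}

\emph{Step 4: the increments of $Y^i$ are negligible.}

Let $\Delta^i_k=Y^i_k-Y^i_{k-1}$. By (\ref{decomp}) and the definition of $V^i$,
$$\E_{k-1}\Delta^i_k=\varphi_i(x^i_{k-1})-\E_{k-1}[v^i_kW^i_k]-\E_{k-1}T^i_k.$$
The first two terms differ by at most $C\sqrt{M/n}+C\sqrt{r_k}$. Since $I_k$ and $Z_k$ are independent, $G_k(Z_k)(\bar x_i-\1_{\{I_k=i\}})$ has conditional mean zero. By (\ref{lin}), $|\E_{k-1}\Delta^i_k|$ is therefore negligible.

The function $\psi(y)=\sqrt{M^2+y^2}$ is convex, with $|\psi'|\le1$ and $\psi''\ge c/M$ on $[-2M,2M]$. As $|Y^i_{k-1}|\le M$ for $k\le\tau$,
$$\psi(Y^i_k)-\psi(Y^i_{k-1})-\psi'(Y^i_{k-1})\Delta^i_k\ge c\,s_k,\qquad s_k=\min\left(\frac{(\Delta^i_k)^2}M,|\Delta^i_k|\right).$$
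Summing, and using (\ref{star}), we obtain
$$c\,\E\sum_{k\le\tau}s_k\le M+Ce+\E\sum_{k\le\tau}|\E_{k-1}\Delta^i_k|.$$
Hence $s_k$ is negligible, and so is $|\Delta^i_k|\le s_k+\sqrt{Ms_k}$.

\emph{Step 5: invisible deviations.}

Let us cut $(0,1)$ into $K$ equal cells, and choose two of them, $\mathcal C$ and $\mathcal C'$. An \emph{imitation} by trader $1$ consists in replacing $\theta^1_k$, whenever it falls in $\mathcal C$, by a fresh uniform point of $\mathcal C'$ before applying his strategy. For two functions $Q$ and $t$, let
\begin{equation}\label{gain}
\Gamma(Q,t)=K\int_{\mathcal C}\int_{\mathcal C'}\left[\alpha_1(\theta)\left(Q(\theta')-Q(\theta)\right)+t(\theta')-t(\theta)\right]d\theta'd\theta.
\end{equation}
By (\ref{decomp}), an imitation in the single auction $k\le\tau$ changes his conditional payoff by $\Gamma(Q_k,t_k)$, where $Q_k(\theta)$ and $t_k(\theta)$ are the expectations of $W^1_k$ and $T^1_k+\Delta^1_k$ given $\mathcal F_{k-1}$ and $\theta^1_k=\theta$.

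For every $k\le n$, let $g_k\ge0$ be the largest conditional gain from a single imitation in auction $k$, with $K\le n$, doing nothing being allowed. It is a function of the disclosed history. Suppose that, in each auction, trader $1$ uses the best imitation with probability $n^{-1/2}$, and otherwise follows his strategy. Let $\P'$ be the resulting law of the disclosed history. Telescoping $V^1$ along the play, we see that this deviation gains $n^{-1/2}\E'\sum_kg_k$. Therefore
$$\P'\Big(\sum_kg_k>M\sqrt n\Big)\le\frac{\varepsilon_n}M.$$
In each auction, the variable to which the strategy is applied has a conditional density $f=1+n^{-1/2}s$, with $|s|\le1$ and $\int s=0$. Hence $\int1/f\le(1-1/n)^{-1}$, and $\E'[(d\P/d\P')^2]\le(1-1/n)^{-n}\le4$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{ic}
\P\Big(\sum_kg_k>M\sqrt n\Big)\le2\sqrt{\varepsilon_n/M}\to0.
\end{equation}

\emph{Step 6: identification of the prices.}

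For a bounded function $G$, let
\begin{equation}\label{tG}
t_G(\theta)=\E\left[G(Z_k)\left(\bar x_1-\1_{\{I_k=1\}}\right)\,\middle|\,\theta^1_k=\theta\right].
\end{equation}
By (\ref{mis}), (\ref{lin}) and Step 4, the variables
$$\xi_k=\int_0^1(1+\alpha_1)\,|Q_k-q_1|+\int_0^1|t_k-t_{G_k}|$$
are negligible. For every imitation with $K\le n$ cells, $\Gamma(q_1,t_{G_k})\le g_k+CK\xi_k$.

Let $\rho>0$. By Lemma \ref{revenue}, there is $\delta>0$ such that $g_k+\xi_k\le\delta$ implies $\int|G_k-B|\le\rho$. By (\ref{ic}), with probability tending to $1$, this condition fails for at most $n^{1-c}$ auctions $k\le\tau$. For these auctions, we bound $\int G_k$ by $CM$ plus $L$ times the conditional probability of an abnormal price. The expected sum of these probabilities is at most $1$. Hence $\frac1n\sum_{k\le\tau}\int|G_k-B|\to0$ in probability.

If the sum of the conditional expectations of nonnegative adapted variables tends to $0$ in probability, then so does the sum of the variables (stop just before the former exceeds a small level, and use Markov's inequality). With (\ref{lin}) and (\ref{tau}), we obtain
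\begin{equation}\label{prices}
\frac1n\sum_{k\le n_\eta}|P_k-B(Z_k)|\to0\quad\text{in probability.}
\end{equation}

\emph{Step 7: conclusion.}

By the definition of $P_k$,
$$p_k=\frac{S_kP_k}{(n-k)\bar p},\qquad \log\frac{\bar S}{S_k}=\sum_{l\le k}\log\left(1+\frac{P_l}{(n-l)\bar p}\right).$$
By (\ref{prices}), we may replace $P_l$ by $B(Z_l)$ in the sum. The variables $B(Z_l)$ are independent and bounded, with mean $\bar p$. By Kolmogorov's inequality, $S_k/\bar S-(1-k/n)\to0$ in probability, uniformly in $k\le n_\eta$. The same is true of $x_k-\bar x$, by (\ref{star}) and (\ref{tau}).

This gives the first two assertions in probability, on the first $n_\eta$ auctions. Only a fraction $\eta+o(1)$ of each budget is then left, and $B$ is bounded, so we can let $\eta$ tend to $0$. The maximum and the average in these two assertions are bounded random variables, so they also converge in expectation.

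Finally, $b^i_k=p_k$ and $z^i_k=Z_k$ on $\{I_k=i\}\setminus D_k$. Therefore
$$\E\left[q_i(\theta^i_k)\min\left(1,\left|\frac{nb^i_k}{\bar S}-\frac{B(z^i_k)}{\bar p}\right|\right)\right]\le\P(D_k)+\E\left|\frac{np_k}{\bar S}-\frac{B(Z_k)}{\bar p}\right|.$$
The average of the right-hand side tends to $0$, by (\ref{loss}), (\ref{mis}) and the second assertion. Since $\theta^i_k$ is uniform and $q_i$ is positive and increasing on $(0,1)$, the third assertion follows.
\end{proof}

\subsection{Interpretation and examples}\label{examples}

Theorem \ref{main} gives a strategic foundation to two features of \cite{fgl}. Budgets are spent evenly, and the prices to beat are approximated by independent and identically distributed variables. For trader $i$, their law is that of $\bar SB(U^{1/(1-\bar x_i)})/(n\bar p)$, with $U$ uniform. The bids, however, are generally not those of a trader who takes this law as given.

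\emph{Identical traders:}

If all the $F_i$ are equal and $\bar x_i=1/N$, the market is balanced. Let
$$\beta_N(v)=v-\int_0^v\left(\frac{F_1(s)}{F_1(v)}\right)^{N-1}ds$$
be the classical equilibrium bid in a one-shot first-price auction with $N$ participants. Price-taking traders value cash at a constant rate, and in a symmetric equilibrium they bid a multiple of $\beta_N$ (see \cite{bkk} for this construction). Theorem \ref{main} gives instead
$$B(z^i_k)=\beta_{N+1}(v^i_k).$$
The strategic value of the others' spending therefore has the same effect on the shape of the bids as one more competitor.

As a function of the quantile $\theta$, $\beta_N$ solves $\beta+\theta\beta'/(N-1)=\alpha_1$. It follows that $\beta_N$ and $\beta_{N+1}$ are proportional only if $\alpha_1$ is a multiple of a power of $\theta$. In all other cases, the symmetric price-taking bids are not the limit of any sequence of $n^{o(1)}$-equilibria. For instance, with two traders and values uniform on $[1,2]$, the price-taking bid is $3(v+1)/8$ and the equilibrium bid is $3(2v+1)/13$, in units of $\bar S/n$.

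\emph{Trading desks of different sizes:}

Suppose that desk $i$ pools $k_i$ campaigns, that all campaigns have the same budget and independent values with distribution function $H$, and that each impression is used for the desk's best campaign. Then $F_i=H^{k_i}$ and $\bar x_i$ is proportional to $k_i$, so the market is balanced.

\emph{Extreme-value distributions:}

Let $F_i(v)=\exp(-(v/\sigma_i)^{-a})$, with $a>2$. The market is balanced for all scales $\sigma_i$ and all budgets, with $\mu_i=\bar x_i^{1/a}/\sigma_i$. In this case,
$$B(z)=\frac1z\int_{-\log z}^\infty s^{-1/a}\exp(-s)\,ds.$$
The limiting bids are bounded although the values are not.

\section{Extensions and discussion}

In this section, we first show that balance is necessary in Theorem \ref{main}, and that the payment rule matters. We then introduce several sources of inventory and discuss the model.

\subsection{Unbalanced markets and Vickrey auctions}

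In the Vickrey version of the game, $p_k$ is the second highest bid, and nothing else is changed.

\begin{Theorem}\label{collusion}
Assume one of the following:
\begin{itemize}
\item the auctions are first-price auctions and the market is not balanced;
\item the auctions are Vickrey auctions and $\bar x_i<1/2$ for all $i$.
\end{itemize}
Then there are $O(\log n)$-equilibria in which, with probability tending to $1$, every trader spends at most a fraction $1/n$ of his budget.
\end{Theorem}

Thus, with first-price auctions, budgets are spent evenly along all sequences of $O(\log n)$-equilibria if and only if the market is balanced. The construction below follows a classical pattern: expected-externality payments \cite{agv} are settled through future allocations \cite{ab,flm}, and reports are checked over long blocks \cite{js}.

\begin{proof}
Let $\underline u_i=\bar u_i$ for first-price auctions, and
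$$\underline u_i=\int_0^1\alpha_i(t)\left(1-(1-t)^{\bar x_i/(1-\bar x_i)}\right)dt$$
for Vickrey auctions. By Lemma \ref{punish}, the others can hold trader $i$ close to $\underline u_i$ per auction.

\emph{Step 1: an allocation rule that everybody prefers.}

The vectors of expected values generated by all the rules that allocate one impression as a function of the values form a compact convex set $\mathcal U$. Consider a point of $\mathcal U$ with positive coordinates, such that no point of $\mathcal U$ is larger in every coordinate. By separation, it maximizes $\sum_i\mu_iu_i$ over $u\in\mathcal U$, for some nonzero $\mu\ge0$. A rule that generates it must then give the impression to $\arg\max_i\mu_iv^i$ almost surely. Since every trader sometimes wins, all the $\mu_i$ are positive.

We claim that some point of $\mathcal U$ is larger than $\underline u$ in every coordinate. In the first-price case, $\underline u$ is generated by the rule $I_k$. If the claim failed, we would have $I_k=\arg\max_i\mu_iv^i_k$ almost surely. Then $\mu_i\alpha_i(z^{\bar x_i})\ge\mu_j\alpha_j(y^{\bar x_j})$ for all $i\ne j$ and almost all $z>y$. These monotone left-continuous functions would coincide, and the market would be balanced.

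In the Vickrey case, we show that $\bar u_i>\underline u_i$. Let $r=1/\bar x_i-1>1$. The functions $t^r$ and $1-(1-t)^{1/r}$ have the same integral. Their difference has the sign of $\log(1-t)-r\log(1-t^r)$. This function vanishes at $0$ and tends to $+\infty$ at $1$. Its derivative has the sign of $r^2-(t^{-r}-1)/(t^{-1}-1)$, which increases from $-\infty$ to $r^2-r>0$. The difference is therefore first negative and then positive. As $\alpha_i$ is strictly increasing, $\bar u_i>\underline u_i$.

In both cases, we can choose a Pareto-optimal point $\hat u\in\mathcal U$ and $s>0$ such that $\hat u_i\ge\underline u_i+4s$ for all $i$. It is generated by a rule $\arg\max_i\mu_iv^i$ with positive weights.

Let $\rho_i=\max_{j\ne i}\mu_jv^j/\mu_i$. Let $c_i(y)$ be $\E[\rho_i\1_{\{\rho_i<y\}}]$ minus the constant that makes $\E c_i(v^i)=0$. The function $c_i$ is bounded, and $v\,\P(\rho_i<y)-c_i(y)$ is maximal at $y=v$. This maximum has mean $\hat u_i$ when $v$ has law $F_i$.

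\emph{Step 2: the strategies.}

Let $\zeta=\min_iS^i_0/n^2$. We choose $\delta>0$ small and then $K$ large. As long as the number $m$ of remaining auctions is at least $K\log n$, the traders play a block made of $\ell=\lfloor\delta m\rfloor$ reporting auctions and $Nd$ settlement auctions, where $d=\lfloor\delta\ell\rfloor$. There are $O(\log n)$ blocks. After the last one, everybody bids $0$.

In a reporting auction, the bid $\zeta\mu_iy/(1+\mu_iy)$ of trader $i$ is read as the report $y\ge0$, and he is asked to report his value. Let $\Sigma_i$ be the sum of $c_i(y)/\E v^i$ over his reports in the block. He is declared deviant if $|\Sigma_i|>d/2$ or if one of his bids is not a report.

If somebody is deviant, everybody bids $0$ in the settlement auctions. Otherwise, trader $i$ is assigned
$$d_i=d-\Sigma_i+\frac1{N-1}\sum_{j\ne i}\Sigma_j$$
of them. These numbers are nonnegative and sum to $Nd$, and we round them by at most $1$ while keeping the sum. The assigned trader bids $\zeta$ and the others bid $0$. A trader who bids otherwise is declared deviant.

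If there is a deviant trader at the end of a block, the first one in the numbering bids $0$ from then on, and the others punish him until the end with the strategies of Lemma \ref{punish}. Before that, a trader who follows these rules has spent at most $n\zeta\le S^i_0/n$. The share of a unilateral deviator $i$ is thus at most $\bar x_i+O(1/n)$, and the lemma applies to him.

By Hoeffding's inequality, for $K$ large, a trader who follows the rules is declared deviant in a given block with probability at most $n^{-2}$. This proves the assertion on spending.

\emph{Step 3: deviations.}

Fix a block and any strategy of trader $i$, the others following the rules. Let $A$ be the event that somebody is declared deviant in this block. For accounting purposes, read any reporting bid that is not a report as the losing report $0$. Let $\Xi$ be the value he then wins in the reporting auctions, plus $d_i\E v^i$. By Step 1, and because $\E\Sigma_j=0$ for $j\ne i$,
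$$\E\,\Xi\le\ell\hat u_i+d\,\E v^i,$$
with equality if he is truthful. Moreover, $\Xi\ge-C\ell$.

Let $A'\subset A$ be the event that somebody is already deviant after the reporting auctions. Outside $A$, he only wins the settlement auctions assigned to him. The expected value he wins outside $A$ is therefore at most $\E[\Xi(1-\1_{A'})]+C\le\E\,\Xi+C\ell\,\P(A)+C$. On $A$, he wins at most the sum $X$ of all his values in the block, and
$$\E[X\1_A]\le2\,\E X\,\P(A)+\frac{\operatorname{Var}X}{\E X}\le C\ell\,\P(A)+C.$$
His expected value in the block is thus at most
\begin{equation}\label{block}
\ell\hat u_i+d\,\E v^i+C+C\ell\,\P(A),
\end{equation}
where $C$ does not depend on $\delta\le1/N$. If he follows the rules, the same estimates show that it is at least $\ell\hat u_i+d\,\E v^i-C$.

Let $H(m)$ be the sum of $\ell\hat u_i+d\,\E v^i$ over the blocks that remain when $m$ auctions are left. For $\delta$ small,
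$$H(m)\ge\frac{\hat u_i\,(m-K\log n)}{1+N\delta}\ge(\underline u_i+3s)\,m-\hat u_iK\log n.$$
We show by backward induction that no strategy gives trader $i$ more than $H(m)+C_1\log n$, plus a constant per remaining block. After the last block, this holds if $C_1$ is large.

Consider a block that leaves $m'\ge m/2$ auctions. The possibility that another trader is declared deviant changes the payoff by $O(1)$. If only $i$ is declared deviant, he obtains at most $(\underline u_i+s)m'+C$ afterwards. For $C_1$ large, this is at least $2sm'$ below the induction bound. For $\delta$ small, $2sm'$ exceeds the factor $C\ell$ in (\ref{block}), which completes the induction.

Following the rules gives at least $H(n)-O(\log n)$. The profile is therefore an $O(\log n)$-equilibrium.
\end{proof}

\subsection{Several sources and random arrivals}

As in \cite{fgl}, inventory may come from several sources, and the number of requests may be unknown in advance. Suppose that there are $n$ time slots. Independently in each slot, a first-price auction from the source $j\in\{1,\ldots,J\}$ occurs with a fixed probability $\lambda^j>0$, and no auction occurs with probability $1-\sum_j\lambda^j\ge0$. The source is announced before the bids. Given the source $j$, the values satisfy the assumptions of Section 2, with quantile functions $\alpha^j_i$.

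\begin{Theorem}\label{multi}
Assume that there are $\mu_i>0$ and functions $w^j$ such that $\mu_i\alpha^j_i(z^{\bar x_i})=w^j(z)$ for all $i$ and $j$. Let
$$B^j(z)=\frac1z\int_0^zw^j(y)\,dy,\qquad\bar p=\sum_j\lambda^j\int_0^1B^j(z)\,dz.$$
Then the conclusions of Theorem \ref{main} hold with $B^j$ in place of $B$ in the slots of source $j$. In empty slots, the bids, the price and $B$ are taken to be $0$.
\end{Theorem}

\begin{proof}
We build $\varphi_i$ from $u_i=\sum_j\lambda^ju^j_i$, where $u^j_i$ is associated with $\alpha^j_i$. In Proposition \ref{secure}, the trader uses the function $\beta$ of the current source, and we average (\ref{oneshot}) over the sources. The identities (\ref{tight}) remain true. Steps 1, 4 and 7 are unchanged, expectations being also taken over the source.

In Steps 2, 3, 5 and 6, the winning probabilities, the median, the function $G_k$ and the imitations are defined conditionally on the source, and Lemmas \ref{order} and \ref{revenue} are applied to each source. Conditioning on the source $j$ multiplies the error bounds by at most $1/\lambda^j$.
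\end{proof}

If the sources only differ by a multiplicative index on the values, the limiting bids are proportional to this index. This is the equilibrium counterpart of the rule found in \cite{fgl} for a single trader.

\subsection{Discussion about the model}

\subsubsection{Why a fluid approximation is not enough}

Theorem \ref{main} is false if $n^{o(1)}$ is replaced by $o(n)$. In a balanced market, let the traders report their values through tiny bids, as in the proof of Theorem \ref{collusion}, with the weights of (\ref{bal}) and without settlements. Let them switch to the strategies of Proposition \ref{secure} as soon as a bid is not a report, or a running sum of the $c_i$ exceeds $\sqrt n\log n$ in absolute value.

Truthful play triggers the switch with probability $O(n^{-2})$. Up to the switch, a deviator obtains $\bar u_i$ per auction, plus at most $\sqrt n\log n+\E\max_kv^i_k+C$. Afterwards, by (\ref{tight}), he obtains $\bar u_i$ per auction plus at most $C\log n$. This is an $O(\sqrt n\log n)$-equilibrium in which almost nothing is spent. The spending schedule is thus determined by incentives that vanish in the fluid limit.

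\subsubsection{Limits of the results}

Theorem \ref{main} applies to exact Nash equilibria whenever they exist, but we only prove the existence of $O(\log n)$-equilibria. The equilibria of Theorem \ref{collusion} are also approximate, and they use the disclosure of losing bids. We do not treat Vickrey auctions in which one trader holds at least half of the cash, which includes the case $N=2$. The model has no floor prices and no outside bidders, and the independence of the values is used throughout.

\section*{Conclusion}

We have studied the repeated auction game behind the usual models of Real-Time Bidding, with public budgets, disclosed bids and independent private values. For first-price auctions, even spending is a consequence of equilibrium, up to a logarithmic tolerance, exactly when the market is balanced. In that case, the payoffs that the traders can secure exhaust the value of the inventory. Budget shares are then the only means of rewarding a trader who gives way, and this determines both the shape and the level of the bids.

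In the other first-price markets, and in Vickrey markets where each trader holds less than half of the cash, a surplus is left above the punishment levels. It is enough to sustain approximate equilibria with almost no spending. Correlated values, private budgets and a publisher who sets floor prices strategically are natural directions for further research.

\section*{Appendix: Three lemmas}

The first two lemmas concern a single auction, and we drop the index $k$. The first one shows that, if the winner is almost always $I$, the price is almost an increasing function of $Z$.

\begin{Lemma}\label{order}
There are $\kappa\in(0,1]$ and $C$, depending only on $\bar x$, with the following property. Let the pairs $(\theta^i,a^i)$ be independent, where $\theta^i$ is uniform and $a^i\ge0$ is a bid. Let $P=\max_ia^i$, and let $\pi$ be the probability that the winner is not $I$. If $L>0$ and $G$ is the quantile function of $\min(P,L)$, then
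$$\E|\min(P,L)-G(Z)|\le CL\pi^\kappa.$$
\end{Lemma}

\begin{proof}
Fix $t\in[0,L)$. Let $f_i=\P(a^i\le t)$ and $y=\prod_if_i=\P(P\le t)$. Define $s_i\in[0,1]$ by $q_i(s_i)=\prod_{j\ne i}f_j$.

Let $Q_i$ be the probability that $i$ wins, given $(\theta^i,a^i)$. Then $\E|Q_i-q_i(\theta^i)|\le\pi$. We have $Q_i\le q_i(s_i)$ if $a^i\le t$, and $Q_i\ge q_i(s_i)$ if $a^i>t$. Hence, on the symmetric difference of $\{a^i\le t\}$ and $\{\theta^i\le s_i\}$,
$$|Q_i-q_i(\theta^i)|\ge|q_i(s_i)-q_i(\theta^i)|.$$
This symmetric difference has probability at most $\sqrt\pi+\P(|q_i(s_i)-q_i(\theta^i)|\le\sqrt\pi)$. As $q_i^{-1}$ is H\"older continuous, this is at most $C\pi^c$. In particular, $|s_i-f_i|\le C\pi^c$.

Now $s_i^{1/\bar x_i}=s_iq_i(s_i)$ and $y=f_iq_i(s_i)$, so that $|s_i-y^{\bar x_i}|\le C\pi^{c\bar x_i}$. For a suitable $\kappa$, the events $\{a^i\le t\}$ and $\{z^i\le y\}$ therefore differ with probability at most $C\pi^\kappa$. Intersecting over $i$, the same is true of $\{P\le t\}$ and $\{Z\le y\}=\{G(Z)\le t\}$. It remains to integrate over $t$.
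\end{proof}

The second lemma is a stable form of revenue equivalence. It uses the notation (\ref{gain}) and (\ref{tG}).

\begin{Lemma}\label{revenue}
Assume that the market is balanced, with $\mu_1=1$. For every $\rho>0$, there are $K_0$ and $\delta>0$ with the following property. If $G\ge0$ is bounded and nondecreasing, and if $\Gamma(q_1,t_G)\le\delta$ for all the imitations with at most $K_0$ cells, then $\int_0^1|G-B|\le\rho$.
\end{Lemma}

\begin{proof}
It is enough to consider a sequence of such functions $G$ along which $\limsup\Gamma(q_1,t_G)\le0$ for each imitation, and to prove that $G\to B$ in $L^1$. We write $x$, $q$ and $\alpha$ for $\bar x_1$, $q_1$ and $\alpha_1$. With $z=\theta^{1/x}$,
$$t_G(\theta)=-(1-x)G(z)z^{1-x}+x\int_z^1G(r)\,d(r^{1-x}).$$
Since $B+zB'=w$, we have $dt_B=-\alpha\,dq$. As $\alpha$ is increasing, $\Gamma(q,t_B)\le0$ for all imitations.

Fix $K$, and denote by $[f]_l$ the average of $f$ on the $l^{\text{th}}$ cell. Let $\theta$ and $\theta'$ be independent and uniform in the cells $l$ and $l+1$. The two imitations between these cells give
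$$\E\left[\alpha(\theta)(q(\theta')-q(\theta))\right]-o(1)\le[t_G]_l-[t_G]_{l+1}\le\E\left[\alpha(\theta')(q(\theta')-q(\theta))\right]+o(1).$$
The function $t_B$ satisfies the same inequalities. The two expectations differ by at most $\omega_K([\alpha]_{l+1}-[\alpha]_l)$, where $\omega_K$ is the modulus of continuity of $q$ at $2/K$.

With $d_l=[t_G-t_B]_l$, we obtain $|d_l-d_1|\le\omega_K[\alpha]_l+o(1)$. Both $t_G$ and $t_B$ have integral zero, so $\sum_ld_l=0$, and
$$\frac1K\sum_l|d_l|\le2\omega_K\int_0^1\alpha+o(1).$$
Since $\omega_K\to0$ as $K\to\infty$, we have $\int_0^s(t_G-t_B)\to0$ for every rational $s\in(0,1)$.

Let $y=s^{1/x}$. In $\int_0^st_G$, the event $\{Z\le y\}$ contributes nothing, because $I$ and $Z$ are independent. On the remaining event $\{z^1\le y<Z\}$, we have $I\ne1$. Thus
$$\int_0^st_G=x(1-x)\,s\int_y^1G(r)\,r^{-x}dr.$$
Hence $\int_y^1(G-B)(r)\,r^{-x}dr\to0$ for a dense set of $y$. As $G$ is nondecreasing and $B$ is continuous, $G\to B$ pointwise on $(0,1)$, and boundedly on each $(0,y]$. Finally, $\limsup\int_y^1G\le\int_y^1B(r)\,r^{-x}dr$, which is small for $y$ close to $1$.
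\end{proof}

The last lemma provides the punishments used in Theorem \ref{collusion}.

\begin{Lemma}\label{punish}
Under either payment rule, for every trader $i$ and every $s>0$, there are $x^*>\bar x_i$ and $C$ with the following property. If $m$ auctions remain and the share of trader $i$ is at most $x^*$, the other traders have strategies that limit his expected value to $(\underline u_i+s)m+C$.
\end{Lemma}

\begin{proof}
For $y\in(0,1)$, let $q(t)=t^{(1-y)/y}$ in the first-price case, and $q(t)=1-(1-t)^{y/(1-y)}$ in the Vickrey case. We choose $y>\bar x_i$ and a bounded, strictly increasing function $\tilde\alpha\ge0$ such that
$$\int_0^1\tilde\alpha\,q+\int_0^1|\alpha_i-\tilde\alpha|\le\underline u_i+\frac s2.$$
Let $\chi=\tilde\alpha\circ q^{-1}$. In the two cases respectively, let
$$A(r)=r^{-\frac1{1-y}}\int_0^r\chi(t)\,d\big(t^{\frac1{1-y}}\big),\qquad
A(r)=\frac{(1-r)^{-1/y}}y\int_r^1\chi(t)(1-t)^{\frac1y-1}dt.$$
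These functions are bounded and strictly increasing. They solve $A+(1-y)rA'=\chi$ and $A-y(1-r)A'=\chi$, respectively.

Consider one auction against the bid $A(U)$, with $U$ uniform. Let $P$ be the price, and let $W$ indicate that trader $i$ wins. If his value is $v$ and he bids $A(r)$, the expectation of $vW+P(y-W)$ is, respectively,
$$\left(v-(1-y)A(r)\right)r+y\int_r^1A,\qquad vr-(1-y)\int_0^rA+y(1-r)A(r).$$
In both cases, the derivative in $r$ is $v-\chi(r)$, and bids outside the range of $A$ do no better than its endpoints. For $v=\tilde\alpha(\theta)$, the best choice is thus $r=q(\theta)$.

In the first case, $q(\theta)$ has distribution function $r^{y/(1-y)}$. In the second, it has survival function $(1-r)^{(1-y)/y}$. In both, the best choice leads to $\P(W=1\,|\,P)=y$. Consequently, for every way of bidding,
$$\E\left[\tilde\alpha(\theta)W+P(y-W)\right]\le\int_0^1\tilde\alpha\,q.\eqno{(\mathrm{A}.1)}$$

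In the repeated game, let $x^*=(\bar x_i+y)/2$ and $X=yS-S^i$, where $S$ is the total cash. Initially, $X\ge(y-x^*)S>0$. The richest opponent bids $\gamma X^+A(U)$, with a fresh $U$, and the other opponents bid $0$. Since $X\le S-S^i$, this is affordable if $\gamma\|A\|_\infty\le1/N$.

Let us measure bids in units of $\gamma X$, and let $P$ be the price computed after capping the bid of trader $i$ at $\|A\|_\infty$. The new value $X'$ of $X$ satisfies $X'\ge X(1-\gamma P(y-W))>0$. As $\log(1+t)\ge t-t^2$ for $t\ge-1/2$, (A.1) gives, conditionally on the past,
$$\E[\tilde\alpha(\theta)W]\le\int_0^1\tilde\alpha\,q+\gamma\|A\|_\infty^2+\frac1\gamma\,\E\log\frac{X'}X.$$
The process $X$ never exceeds the initial total cash, so the logarithms sum to at most $-\log(y-x^*)$. We conclude by choosing $\gamma$ such that $\gamma\|A\|_\infty^2\le s/2$.
\end{proof}

\end{document}
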